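# Circumventing the Price of Anarchy Without Advice: Cautious Best Response in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** In fair cost-sharing games, best-response dynamics can stay forever at a state that costs $n$ times the optimum. Balcan, Blum and Mansour showed that players escape such states if someone supplies a good solution and they keep trying it. We show that in undirected networks nobody needs to supply a solution. Players move at independent Poisson times and announce when they will next move. A mover minimizes the cost she can guarantee until her own next move, counting on each other player only until that player's announced time. With a common sink, play from any initial state has cost polylog$(n)\cdot$OPT after $O(n\log^2 n)$ moves, with high probability. With $k$ sinks the worst-case ratio is $\min(k,\sqrt n)$, up to polylogarithmic factors. It is polylogarithmic in every undirected network if players put weight $\Theta(\log^2 n)$ on the risk of being left alone on an edge. The polylogarithmic bounds persist, in expectation over a high-probability event, when only a random constant fraction of the players take part.

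## 1 Introduction

A basic aim in the study of game dynamics is to explain how self-interested players can quickly reach a good state when bad equilibria exist. Fair cost sharing is a standard test case. Players choose paths in a network, and the users of each edge split its cost equally. If all $n$ players share an edge of cost $n/2$, none of them will move alone to a parallel edge of cost 1.

Balcan, Blum and Mansour [4] identified two obstacles: a good state may be hard to compute, and players may have no reason to move toward it. In their model a good state is proposed from outside, and each player follows it with constant probability for a while, even when this hurts her. They also proved that a broad family of noisy best-response rules, which use no proposal, needs superpolynomial time. Their lower-bound example is directed, but the same failure occurs in undirected networks with one sink (Appendix A.2).

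This leaves the question of whether the information given to the players must be a solution at all. We show that in undirected networks it can be independent of the instance. It is enough to tell the players *when the others will next move*.

The reason is as follows. A player who will keep her route for a long time knows that today's crowd is not bound to stay with her. If she is cautious, she avoids an expensive edge and joins other long-term users. Players with somewhat shorter commitments can rely on her, and so on down to the shortest commitments. Random timing thus creates a hierarchy, although nobody holds a permanent place in it.

### 1.1 Our Results

We call the rule *cautious best response*. It has one parameter $\kappa\ge1$, the weight a player puts on time during which she might be alone on an edge. At $\kappa=1$ she minimizes the bound on her actual payment that follows from the announcements. A move is one shortest-path computation, and it uses neither the identities nor the terminals of other players.

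All upper bounds hold from any initial state, at any given time after $O(n\log^2n)$ moves.

- **Common sink.** For $\kappa=1$, with high probability the cost is $O(\log^{10}n)\cdot\mathrm{OPT}$. With $k$ sinks the bound grows by a factor $\min(k,\sqrt n)$ (Theorem 7), and this factor is necessary (Theorem 11).
- **Arbitrary terminal pairs.** For $\kappa\ge C\log^2n$, with high probability the cost is $O(\log^6n)\cdot\mathrm{OPT}$ in every undirected network (Theorem 9). Any polylogarithmic bound requires $\kappa=\Omega(\log n/\log\log n)$ (Theorem 11).
- **Partial participation.** Suppose each player is cautious with probability $\beta$ and otherwise plays ordinary best response. Conditional on a high-probability event, the expected cost is $\mathrm{polylog}(n)\cdot\mathrm{OPT}/\beta$ in both settings (Theorem 10).

The rule can fail in directed networks and under a round-robin schedule (Theorem 11). We have not optimized the powers of $\log n$.

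### 1.2 Related Work

**Advice.** The models of [3, 4, 5] start from an advertised solution and give guarantees in terms of its cost. The results of [3, 4] also cover directed networks, which ours do not. In undirected networks an oblivious design [12] could serve as the proposal, but players would still have to obey it.

**Players entering one at a time.** The closest work is that of Charikar et al. [8]. For undirected networks with a common sink, they show that greedy arrivals into an *empty* network cost $O(\log^2n)\cdot\mathrm{OPT}$. We borrow two of their ideas: a newcomer who follows an earlier player pays less than that player did, and a small multiple of the potential can be absorbed into the cost. Our dynamics has no empty start, and players keep abandoning routes on which others have built. Chawla et al. [9] show that adversarial arrivals and departures can cause polynomial loss. They recover a logarithmic bound for broadcast games by centrally choosing the improving moves.

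**Priorities.** Chen, Roughgarden and Valiant [10] obtain polylogarithmic price of anarchy in undirected networks by changing the payments, so that the first user of an edge in a fixed order pays for all of it. Bilò et al. [6] instead restrict which players can see which. Our hierarchy is in the same spirit, but it needs no ranking and leaves the payments unchanged. Lookahead, in which players predict later moves, is studied in [13].

**Techniques.** For arbitrary pairs we combine the girth argument behind greedy spanners and online Steiner forest [1, 2] with an Occam's razor bound [7].

## 2 A Formal Framework

### 2.1 Notation and Definitions

We are given an undirected graph $G$ with edge costs $c_e\ge0$ and shortest-path distance $d$. Each of $n\ge2$ players chooses a path between her source $s_i$ and her sink $t_i\ne s_i$. If $x_e$ players use $e$, each pays $c_e/x_e$ for it.

The social cost is the total cost of the edges in use, and OPT is its minimum. We write $\mathrm{cost}(\tau)$ for the social cost at time $\tau$. Let $k$ be the number of distinct sinks and $\mu=\min(k,\sqrt n)$. Let $H(x)=\sum_{j\le x}1/j$ and $H=H(n)$.

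**Fact 1** (Rosenthal [14]). *When one player moves, $\Phi=\sum_ec_eH(x_e)$ changes by the change in her payment. Also, $\mathrm{cost}\le\Phi\le H\cdot\mathrm{cost}$.*

Fix an optimal solution, which we may take to be a forest. Each player belongs to one of its trees $K$, of cost $\mathrm{OPT}_K$. An Euler tour of $K$ gives each of its terminals a position $\varphi(v)\in[0,2\,\mathrm{OPT}_K]$ such that $d(u,v)\le|\varphi(u)-\varphi(v)|$.

Throughout, $C$ is a sufficiently large absolute constant. "With high probability" means with probability $1-O(n^{-3})$.

### 2.2 The Model

Play begins at time 0 in an arbitrary state. Each player moves when her own independent rate-1 Poisson clock rings. The movers therefore come in uniformly random order, as in [4], and a unit of time contains $n$ moves in expectation. The time of every player's *next* ring is public. No authority is needed for this, since a player can draw her next time when she moves and post it.

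A *stint* $J$ is the half-open interval between two consecutive moves of one player. Its length is $|J|$, and $P_J$ is the path she holds during it. The interval before her first move is an *initial* stint.

For $\tau\in J$, let $x_e^J(\tau)$ be the number of stints that began before $J$, contain $\tau$, and use $e$. These are the companions she can count on at time $\tau$. This number is known when $J$ begins, and it is nonincreasing in $\tau$.

**Cautious best response.** Put $g(0)=\kappa$ and $g(x)=1/(x+1)$ for $x\ge1$. At the start of $J$, the player chooses a path $P$ minimizing
$$\int_J\sum_{e\in P}c_e\,g\big(x_e^J(\tau)\big)\,d\tau .$$
Ties are broken arbitrarily.

Let $L_J$ be this minimum. We also use the price that one additional follower would face,
$$L_J^+=\int_J\sum_{e\in P_J}c_e\,g\big(x_e^J(\tau)+1\big)\,d\tau .$$
Both integrands are nondecreasing in $\tau$, and the first is at least the second. Since a shortest path is always available, $L_J\le\kappa|J|\,\mathrm{OPT}$.

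## 3 Fair Cost Sharing

**Overview of the Results and Analysis:** The sum of $L_J-L_J^+$ over all stints is at least $\kappa/2$ times the accumulated social cost. So we want to bound the sum of the $L_J$ by the sum of the $L_J^+$.

A player can follow anyone whose stint contains her own. We group stints by their approximate endpoints and compare each group with the group of slightly longer stints around it. The two groups are random samples of the players, taken at almost the same rate.

With few sinks, one group can follow the other with almost no multiplicative loss. With arbitrary pairs, the loss is $O(\log n)$, and the parameter $\kappa$ pays for it. All the random events we use depend only on the clocks, so they serve for every initial state and every way of breaking ties.

### 3.1 The Main Arguments

We start with two deterministic lemmas.

**Lemma 2.** *Let $\tau$ be a time by which everyone has moved. Summed over the stints containing $\tau$:*

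1. *the integrands of $L_J$ total between $\kappa\,\mathrm{cost}(\tau)$ and $(\kappa+H)\,\mathrm{cost}(\tau)$;*
2. *the integrands of $L_J^+$ total at most $H\,\mathrm{cost}(\tau)$;*
3. *their differences total at least $(\kappa/2)\,\mathrm{cost}(\tau)$.*

**Proof:** Suppose $x\ge1$ stints use $e$ at time $\tau$. In order of starting time, their values of $x_e^J(\tau)$ are $0,1,\dots,x-1$. So $e$ contributes $c_e(\kappa+H(x)-1)$ to the first sum and $c_e(H(x+1)-1)$ to the second. The difference is $c_e(\kappa-\frac1{x+1})\ge\kappa c_e/2$. ∎

Let $Q$ be a set of players with *tolls* $\ell_j\ge0$. Add to $G$ an edge $s_jt_j$ of length $\ell_j$ for each $j\in Q$, and let $d_\ell(i)$ be the resulting distance from $s_i$ to $t_i$.

**Lemma 3.** *Let $J$ be a stint of player $i$. Suppose each $j\in Q$ has a non-initial stint $I_j\supseteq J$ that began before $J$, and the integrand of $L^+_{I_j}$ has average at most $\kappa\ell_j$ over $J$. Then $L_J\le\kappa|J|\,d_\ell(i)$.*

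**Proof:** Take a path attaining $d_\ell(i)$ and replace each added edge $s_jt_j$ by $P_{I_j}$. The resulting walk contains an $s_i$–$t_i$ path, so it suffices to price the walk. An original edge $e$ costs the player at most $\kappa|J|c_e$.

Now let $e\in P_{I_j}$ and $\tau\in J$. Every stint counted by $x_e^{I_j}(\tau)$ is also counted by $x_e^J(\tau)$, and so is $I_j$ itself. Hence $x_e^J(\tau)\ge x_e^{I_j}(\tau)+1$, and the whole of $P_{I_j}$ costs her at most $\kappa|J|\ell_j$. ∎

This motivates a definition. Let $D$ be a multiset of players and $Q$ a set of players. The pair $(D,Q)$ is **$(A,Z)$-routable** if, for *all* tolls on $Q$,
$$\sum_{i\in D}d_\ell(i)\le A\sum_{j\in Q}\ell_j+Z .$$

Fix a target time $T\ge C\log^2n$ and a width $\varepsilon\le1/24$. Set
$$\Lambda=10\ln n,\qquad m=\lceil\log_2n\rceil,\qquad w_j=(2j+1)\Lambda,\qquad R=[T-w_m,\,T+w_m].$$
With high probability, every clock rings in each of $O(\log n)$ consecutive intervals of length $\Lambda/2$ that cover $R$ with a margin of $\Lambda$. Then
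$$\text{every stint meeting }R\text{ is non-initial and has length at most }\Lambda.\tag{1}$$

For an integer $a$, *window* $a$ is $[T+(a-\frac12)\varepsilon,\;T+(a+\frac12)\varepsilon)$. A stint has *class* $(a,b)$ if it starts in window $a$ and ends in window $b$. The *center* of this class is $T+(a+b)\varepsilon/2$, and its *parent* class is $(a-1,b+1)$. The parent has the same center, and each of its stints strictly contains each stint of the class.

A class is *relevant* if its center is in $R$ and $0\le b-a\le\Lambda/\varepsilon+1$. There are $O(\varepsilon^{-2}\log^3n)$ relevant classes. The *pair of a class* is $(D,Q)$, where $D$ lists the players of its stints and $Q$ lists the players of the stints in its parent class. No player appears twice in $Q$.

**Lemma 4.** *Assume (1), and assume that the pair of every relevant class is $(A,Z)$-routable, where $A\ge1$, $Z\ge\mathrm{OPT}$ and $\kappa\ge4(A-1)H$. Define*
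$$F=\int_{T-\Lambda}^{T+\Lambda}\mathrm{cost}(\tau)\,d\tau,\qquad S=\sum_{J\subseteq[T-\varepsilon/4,\,T+\varepsilon/4]}\frac{L_J}{\kappa|J|}.$$
*Then*
$$F=O(\Lambda^3Z/\varepsilon^2),\qquad S\le\frac{4AH}{\varepsilon\kappa}F+Z,\qquad \mathrm{cost}(T)\le\frac{4F}{\varepsilon}+S .$$

**Proof:** *The bound on $F$.* Let $F(w)$ be the integral of the cost over $[T-w,T+w]$, and take $w\le w_{m-1}$. Consider the relevant classes whose centers are within $w+\Lambda$ of $T$. There are $N_w=O((w+\Lambda)\Lambda/\varepsilon^2)$ of them. Let $\mathcal J$ be the set of their stints.

The midpoint of a stint is within $\varepsilon/2$ of the center of its class. By (1), it follows that:

- $\mathcal J$ contains every stint meeting $[T-w,T+w]$;
- $\mathcal J$ contains every stint in the parent of one of these classes;
- every stint in $\mathcal J$ lies within $w+2\Lambda$ of $T$.

For one of these classes, give the player of each parent stint $I$ the toll $L_I^+/(\kappa\Lambda)$, and call these tolls $\ell$. Let $J$ be a stint of the class, belonging to player $i$. Apply Lemma 3 with the tolls multiplied by $\Lambda/|J|\ge1$. Distances grow by at most this factor, so $L_J\le\kappa\Lambda\,d_\ell(i)$. Routability now gives
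$$\sum_{J\text{ in the class}}L_J\le A\sum_{I\text{ in its parent}}L_I^++\kappa\Lambda Z .$$
Distinct classes have distinct parents. Summing over the classes, we get
$$\sum_{J\in\mathcal J}(L_J-L_J^+)\le(A-1)\sum_{J\in\mathcal J}L_J^++\kappa\Lambda ZN_w .$$
By Lemma 2, the left side is at least $\kappa F(w)/2$, and the sum on the right is at most $H\,F(w+2\Lambda)$. The assumption on $\kappa$ yields
$$F(w)\le\tfrac12F(w+2\Lambda)+2\Lambda ZN_w .\tag{2}$$

Lemma 2 and the bound $L_J\le\kappa|J|\,\mathrm{OPT}$ also give $F(w_m)\le n(2w_m+2\Lambda)\,\mathrm{OPT}$. Applying (2) at $w_0,\dots,w_{m-1}$, we obtain
$$F\le2^{-m}F(w_m)+\sum_{j\ge0}2^{-j}\,O\big((j+1)\Lambda^3Z/\varepsilon^2\big)=O(\Lambda^3Z/\varepsilon^2).$$

*The bound on $S$.* The stints in $S$ have class $(0,0)$. Each parent stint $I$ continues for at least $\varepsilon/4$ after time $T+\varepsilon/4$. The integrand of $L_I^+$ is nondecreasing, so up to that time it is at most $4L_I^+/\varepsilon$. Apply Lemma 3 and routability with tolls $4L_I^+/(\varepsilon\kappa)$. The bound follows because $\sum_IL_I^+\le HF$ by Lemma 2.

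*The bound on $\mathrm{cost}(T)$.* For an edge $e$ in use at time $T$, let $U_e$ be the maximal interval around $T$ during which $e$ is in use. If $|U_e|\ge\varepsilon/4$, then $e$ contributes at least $c_e\varepsilon/4$ to $F$.

Otherwise, every stint that uses $e$ during $U_e$ lies inside $U_e$, and so appears in $S$. At each moment of $U_e$, the earliest such stint in progress has $x_e^J=0$. So $e$ contributes at least $\kappa c_e|U_e|$ to the sum of their values $L_J$. Each of them has $|J|\le|U_e|$, so $e$ contributes at least $c_e$ to $S$. ∎

It remains to establish routability. We call a random pair $(D,Q)$ **$(\rho,\theta)$-balanced** if, for every fixed set $B$ of players and every $z>0$,
$$\Pr\big[\,|D\cap B|\ge\rho\,|Q\cap B|+z\,\big]\le e^{-\theta z}.$$
Here $D$ is counted with multiplicity.

**Lemma 5.** *The pair of every relevant class is $(1+5\varepsilon,\varepsilon)$-balanced.*

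The proof is a short moment calculation, given in Appendix B.

### 3.2 Networks with Few Sinks

**Lemma 6.** *With probability $1-O(n^{-8})$, a $(1+5\varepsilon,\varepsilon)$-balanced pair is $(A,Z)$-routable with $A=1+6\varepsilon$ and $Z=O(\mu\,\varepsilon^{-2}\log n)\cdot\mathrm{OPT}$.*

**Proof:** Put $\delta(i,j)=d(s_i,s_j)+d(t_i,t_j)$. We first order the players of each optimal tree $K$ so that the sum of $\delta$ over consecutive players is $O(\mu\,\mathrm{OPT}_K)$.

If $k\le\sqrt n$, group the players by sink. Otherwise, cut $[0,2\,\mathrm{OPT}_K]$ into $\lceil\sqrt n\rceil$ equal pieces, and group the players by the piece containing $\varphi(t_i)$. List the groups in turn, each sorted by $\varphi(s_i)$. The sources of one group contribute $O(\mathrm{OPT}_K)$, as does each change of group. Sinks within groups contribute nothing in the first case, and $O(n\cdot\mathrm{OPT}_K/\sqrt n)$ in total in the second.

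Let $z=10\varepsilon^{-1}\ln n$ and $M=\lceil z/\varepsilon\rceil$. With probability $1-O(n^{-8})$, every interval $B$ of these orderings satisfies
$$|D\cap B|\le(1+5\varepsilon)|Q\cap B|+z .$$

If $K$ has fewer than $M$ members of $Q$, then it has at most $2M$ members of $D$. Each of them has $d_\ell(i)\le\mathrm{OPT}_K$.

Otherwise, cut the ordering of $K$ into intervals $B$ with $M\le|Q\cap B|\le2M$. Each satisfies $|D\cap B|\le(1+6\varepsilon)|Q\cap B|\le3M$. Let $\delta(B)$ be the sum of $\delta$ along $B$. For $i\in D\cap B$ and $j\in Q\cap B$ we have $d_\ell(i)\le\ell_j+\delta(B)$. Averaging over $j$ and summing over $i$ gives
$$\sum_{i\in D\cap B}d_\ell(i)\le(1+6\varepsilon)\sum_{j\in Q\cap B}\ell_j+3M\,\delta(B).$$
Summing over all intervals and all trees proves the lemma. ∎

Our first main result follows.

**Theorem 7.** *Consider cautious best response with any $\kappa\ge1$ in an undirected network with $k$ sinks, from any initial state. For every $T\ge C\log^2n$, with high probability*
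$$\mathrm{cost}(T)=O\big(\min(k,\sqrt n)\log^{10}n\big)\cdot\mathrm{OPT},$$
*and the average cost over $[T-\Lambda,T+\Lambda]$ is $O(\min(k,\sqrt n)\log^7n)\cdot\mathrm{OPT}$.*

**Proof:** Take $\varepsilon=1/(24H)$. By Lemmas 5 and 6 and a union bound, with high probability all relevant pairs are routable with $A=1+6\varepsilon$ and $Z=O(\mu\log^3n)\cdot\mathrm{OPT}$. Since $4(A-1)H=1\le\kappa$, Lemma 4 applies. It gives $F=O(\mu\log^8n)\cdot\mathrm{OPT}$ and $\mathrm{cost}(T)=O(F\log^2n+Z)$. ∎

### 3.3 Arbitrary Terminal Pairs

A player may now find nobody with a trip similar to hers, so she must chain together the routes of several others. The tolls depend on the history of play, and hence on the samples. We handle this dependence by showing that the useful chains always have a short description.

**Lemma 8.** *Let $\rho\ge1$ and $\theta\le1$. With probability $1-O(n^{-8})$, a $(\rho,\theta)$-balanced pair is $(A,Z)$-routable with $A=O(\rho\log n)$ and $Z=O(\rho+\theta^{-1}\log^3n)\cdot\mathrm{OPT}$.*

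**Proof:** If $\mathrm{OPT}=0$, every $d_\ell(i)$ is zero, so assume $\mathrm{OPT}>0$.

Let $h=2\lceil\log_2(2n)\rceil$. A graph with $N\le2n$ vertices and at least $2N$ edges has a cycle of length at most $h$. Indeed, it has a subgraph of minimum degree 3, and a breadth-first search of that subgraph to depth $h/2$ must close a cycle.

Consider the scales $r=2^{-j}\mathrm{OPT}$ for $j=0,\dots,m$. At scale $r$, call an optimal tree and its players *large* if $\mathrm{OPT}_K>r$. Using the positions $\varphi$, divide the terminals of the large trees into clusters of diameter at most $r/(2h+1)$. The number of clusters satisfies
$$N_r\le\min\{2n,\;(4h+3)\,\mathrm{OPT}/r\}.$$
View each large player as an edge joining the clusters of her two terminals. For a set $Y$ of large players, let $B_r(Y)$ be the set of large players whose clusters are not joined by a path of at most $h$ edges of $Y$.

These sets depend only on the instance, and there are at most $n^u$ choices of $Y$ with $|Y|=u$. By a union bound, with probability $1-O(n^{-8})$, all $r$ and $Y$ satisfy
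$$|D\cap B_r(Y)|\le\rho\,|Q\cap B_r(Y)|+\theta^{-1}(2|Y|+10)\ln n,\tag{3}$$
and also $|D|\le\rho n+10\,\theta^{-1}\ln n$.

Now fix any tolls and a scale $r$. Call $j\in Q$ *cheap* if $\ell_j\le r/(2h+1)$. Start with $Y$ empty and scan the cheap large players, adding each one who lies in the current $B_r(Y)$. The final $Y$ has no cycle of length at most $h$, so $|Y|\le2N_r$. No cheap player remains in $B_r(Y)$.

Every player $i\notin B_r(Y)$ has $d_\ell(i)\le r$. If she is not large, she can use her optimal tree. If she is large, she can use at most $h$ cheap tolls and at most $h+1$ connections inside clusters. So (3) gives
$$\big|\{i\in D:d_\ell(i)>r\}\big|\le\rho\,\Big|\Big\{j\in Q:\ell_j>\frac r{2h+1}\Big\}\Big|+O\Big(\frac{\mathrm{OPT}\log^2n}{\theta r}\Big).$$

Since $d_\ell(i)\le\mathrm{OPT}$, we have $d_\ell(i)\le\mathrm{OPT}/n+\sum_rr\cdot\mathbf 1[d_\ell(i)>r]$. Multiply the last display by $r$ and sum over the scales. The scales below $(2h+1)\ell_j$ sum to at most twice that number. Therefore
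$$\sum_{i\in D}d_\ell(i)\le2\rho(2h+1)\sum_{j\in Q}\ell_j+O(\rho+\theta^{-1}\log^3n)\cdot\mathrm{OPT}.\qquad∎$$

**Theorem 9.** *Consider cautious best response with $\kappa\ge C\log^2n$ in any undirected network, from any initial state. For every $T\ge C\log^2n$, with high probability*
$$\mathrm{cost}(T)=O(\log^6n)\cdot\mathrm{OPT},$$
*and the average cost over $[T-\Lambda,T+\Lambda]$ is $O(\log^5n)\cdot\mathrm{OPT}$.*

**Proof:** Take $\varepsilon=1/24$. By Lemmas 5 and 8, with high probability all relevant pairs are routable with $A=O(\log n)$ and $Z=O(\log^3n)\cdot\mathrm{OPT}$. For large enough $C$ we have $\kappa\ge4AH$. Lemma 4 gives $F=O(\log^6n)\cdot\mathrm{OPT}$ and $\mathrm{cost}(T)=O(F+Z)$. ∎

**Variations:** The announcements need not continue forever. Suppose that at time $T$ everyone returns to ordinary best response. By Fact 1, play converges to a pure Nash equilibrium, and every later state costs at most $H\cdot\mathrm{cost}(T)$. We make no claim about how long this final convergence takes.

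## 4 When Only Some Players Are Cautious

Now let each player independently be cautious with probability $\beta$. The others are *myopic*: they announce nothing and play ordinary best response when their clocks ring. Cautious players count only on players who have announced.

**Theorem 10.** *Consider an undirected network and any initial state. Let $\kappa=C\log^2n$, or let $\kappa=1$ if there is a common sink. There is an absolute constant $C'$ such that for every $T\ge C'\log^2n$, conditional on an event of probability $1-O(n^{-2})$, the expected social cost at time $T$ is at most $(\log n)^{O(1)}\,\mathrm{OPT}/\beta$.*

**Proof:** Let $T_0=T-3H\ln n$. A subscript $c$ denotes a quantity computed for the cautious players alone, and $\tilde O$ hides powers of $\log n$.

The cautious players follow the dynamics of Section 3 among themselves, and the proofs there use $n$ only as an upper bound on the number of players. Apply Lemma 4, with the parameters of Theorem 7 or 9, at target times spaced $\varepsilon/4$ apart and covering $[T_0,T]$. Include $T_0$ and $T$ among the target times. With probability $1-O(n^{-2})$, the quantities
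$$\mathrm{cost}_c(T_0),\qquad\mathrm{cost}_c(T),\qquad\int_{T_0}^T\mathrm{cost}_c(\tau)\,d\tau,\qquad\sum_{J\text{ starting in }[T_0,T]}\frac{L_J}{|J|}\tag{4}$$
are all $\tilde O(\mathrm{OPT})$. For the last sum, each stint shorter than $\varepsilon/4$ appears in one of the sums $S$. The longer stints are covered by Lemma 2 and the bounds on $F$.

Let $D$ be the myopic players and $Q$ the cautious ones. This pair is $(4/\beta,\beta/4)$-balanced, by Markov's inequality and the bound $(1-\beta)e^{\beta/4}+\beta e^{-1}\le1$. So we may assume that it is routable as in Lemma 8.

In any state, give each cautious player a toll equal to what she would pay if only cautious players were present. These tolls sum to $\mathrm{cost}_c$, and a myopic player $i$ has a response costing at most $d_\ell(i)$. So the total best-response cost $b(\tau)$ of the myopic players satisfies
$$b(\tau)=\tilde O\big(\mathrm{cost}_c(\tau)+\mathrm{OPT}\big)/\beta.\tag{5}$$

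We also assume that every myopic player has moved by time $T_0$. Her path then has total edge cost at most $n\,\mathrm{OPT}$. We condition on all these events, none of which involves the myopic clocks after $T_0$.

Put $\Psi=\Phi-\Phi_c$. Then $\mathrm{cost}\le\mathrm{cost}_c+\Psi$ and $\Psi(T_0)\le n^2\,\mathrm{OPT}$. An edge with $x$ cautious and $y\ge1$ myopic users satisfies $H(x+y)-H(x)\le H\cdot y/(x+y)$. So the myopic players together pay at least $\Psi/H$. By Fact 1, their moves change $\Psi$ at expected rate at most $b(\tau)-\Psi/H$.

Split each cautious move into a departure and an arrival. The arrival cannot increase $\Psi$, and the departure increases $\Psi$ by at most the amount it decreases $\Phi_c$. These decreases total at most $\Phi_c(T_0)$ plus the increases of $\Phi_c$ caused by arrivals. The arrival that begins $J$ increases $\Phi_c$ by at most $L_J/|J|$, because the integrand of $L_J$ is nondecreasing. By (4), cautious moves add $\tilde O(\mathrm{OPT})$ to $\Psi$ in total.

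Applying these bounds to $e^{(\tau-T)/H}\Psi(\tau)$ gives
$$\mathbf E[\Psi(T)]\le n^{-3}\cdot n^2\,\mathrm{OPT}+\mathbf E\int_{T_0}^Tb(\tau)\,d\tau+\tilde O(\mathrm{OPT}).$$
By (4) and (5), this is $\tilde O(\mathrm{OPT}/\beta)$. ∎

## 5 Conclusions and Future Directions

In undirected fair cost-sharing games, a proposed solution can be replaced by information about timing, provided that enough players use it cautiously. Nobody solves a network design problem, and nobody is asked to follow a route that someone else chose.

**Open questions and future directions**

What is the true ratio with a common sink? Our exponents come largely from the windows and the union bounds, and they are probably far from tight.

For arbitrary pairs, some extra aversion to being alone is necessary under our rule. Could a realistic forecast of future arrivals take its place?

Finally, directed networks face a computational barrier [11] that limits every efficient dynamics without advice. It would be useful to know which directed networks admit a substitute for advice as simple as a schedule.

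## A Limits of This and Other Dynamics

### A.1 Lower Bounds for Cautious Best Response

**Theorem 11.** *In each of the following settings, there are an instance and an initial state that cautious best response never leaves, with the stated ratio of cost to OPT.*

1. *Undirected networks with $\kappa=1$ and $k\le\sqrt n$ sinks, where $k$ divides $n$: ratio at least $k/2$.*
2. *Undirected networks with any $\kappa\ge1$, for infinitely many $n$: ratio $\Omega(n^{1/(8\kappa)})$.*
3. *Undirected networks with one sink, any $\kappa$, and equally spaced round-robin moves: ratio $n/(2H)$.*
4. *Directed networks with one sink and any $\kappa$: ratio $n/2$.*

**Proof:** (1) Take the complete bipartite graph on $n/k$ sources and $k$ sinks, with unit costs. Each edge has one player, who wants to connect its ends and starts on it. Her edge costs her 1 per unit of time. Any other path has at least three edges, each costing at least $1/2$. The social cost is $n$, while $\mathrm{OPT}<n/k+k\le2n/k$.

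(2) Let $q=\lceil2\kappa\rceil+1\le4\kappa$. By the standard random-graph deletion argument, there are graphs with $N$ vertices, $\Omega(N^{1+1/q})$ edges, and no cycle of length at most $q$. Give the edges unit cost and one player each, as in (1). A player prices her own edge at $\kappa$ per unit of time, and any other path at $q/2>\kappa$ or more. We have $\mathrm{OPT}<N$ and $n\le N^2$, which gives the ratio.

(3) Take parallel edges of costs 1 and $n/(2H)$, with everyone on the second. Over a round of unit length, the number of companions that a mover can count on falls from $n-1$ to 0 in equal steps. She prices the second edge at $(\kappa+H-1)/(2H)<\kappa$, and the first at $\kappa$.

(4) We use the example in Figure 1 of [4]. Each player has a private arc of cost 1 to the sink, and a free arc to the tail of a common arc of cost 2. While everyone uses her private arc, the common arc is twice as expensive for every mover. ∎

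### A.2 Noisy Best Response in Undirected Networks

In the generalized noisy best response of [4], players move in random order. The only requirement is that an action which has been worse than another in the current state and all past states is chosen with at most the other's probability. We adapt their lower bound to an undirected network with one sink.

Let $n$ be large and $q=\lceil\ln n\rceil$. All players connect $s$ to $t$. There is an edge $st$ of cost 1, there are $n$ parallel edges $sv$ of cost 0, and there is an edge $vt$ of cost $n/(2q)$. Everyone starts on a route through $v$.

While fewer than $q$ players use $st$, each of the $n$ routes through $v$ is strictly better than $st$. Until $q$ players use it, a mover therefore chooses $st$ with probability at most $1/n$. Couple each move with an independent coin of bias $1/n$ that must show heads for this choice to occur. At any given step, the probability that $q$ players' latest coins show heads is at most $\binom nq n^{-q}\le1/q!=n^{-\omega(1)}$. So for any polynomial number of steps, with high probability the cost remains $\Omega(n/\log n)\cdot\mathrm{OPT}$.

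## B Proof of Lemma 5

Fix a relevant class $(a,b)$, and let $u=b-a$ and $\rho=1+5\varepsilon$. Let $X$ and $Y$ count one player's stints in this class and in its parent class. They cannot both be positive.

For $v\ge1$, a player has at most one stint in a given class whose two windows are $v$ apart. She has one with probability
$$p_v=(1-e^{-\varepsilon})^2e^{-\varepsilon(v-1)}.$$
Therefore
$$\mathbf E\,e^{\varepsilon(X-\rho Y)}=1+\mathbf E[e^{\varepsilon X}-1]-p_{u+2}(1-e^{-\varepsilon\rho}).$$
Since $\varepsilon\le1/24$, we have $1-e^{-\varepsilon\rho}\ge\varepsilon(1+5\varepsilon)(1-\frac58\varepsilon)\ge\varepsilon(1+4\varepsilon)$.

If $u\ge1$, then
$$\mathbf E[e^{\varepsilon X}-1]=e^{2\varepsilon}p_{u+2}(e^\varepsilon-1)\le\varepsilon e^{3\varepsilon}p_{u+2}\le\varepsilon(1+4\varepsilon)\,p_{u+2}.$$

If $u=0$, then $X=\max(N-1,0)$, where $N$ is Poisson with mean $\varepsilon$. Using $e^y-1\le ye^y$ and $p_2\ge\varepsilon^2e^{-2\varepsilon}$, we get
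$$\mathbf E[e^{\varepsilon X}-1]\le\sum_{j\ge2}e^{-\varepsilon}\frac{\varepsilon^j}{j!}\,\varepsilon(j-1)e^{\varepsilon(j-1)}\le\frac{\varepsilon^3}2\exp(\varepsilon e^\varepsilon)\le\varepsilon\,p_2 .$$

In both cases $\mathbf E\,e^{\varepsilon(X-\rho Y)}\le1$. The clocks are independent, so the same bound holds for the product over the players of any fixed set $B$. Markov's inequality completes the proof. ∎
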